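# A Homogeneous Markov Random Image Field That Holds Coarse Pictures for an Exponentially Long Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how long a single-site sampler that preserves a Gibbs distribution can postpone the phase transition. We construct a translation-invariant pair potential on the periodic $n\times n$ lattice, with $K$ gray-levels and four label bits per pixel. At any fixed, sufficiently low temperature, its equilibrium is dominated by one gray-level. Nevertheless, for large $n$, every $m\times m$ picture with $4\mid m$ and $m\le n^{1/9}$ can be written into a random initial image so that every such sampler retains it for $\exp(cn/m^2)$ steps, with high probability and up to translation and a small thermal noise. For fixed $m$ this matches the general upper bound $e^{O(n)}$, which applies to the sampler of Suwa and Sugimoto with bounded gain and random scanning.

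## 1 Introduction

In this paper, we study how long a relaxation-type sampler of a Markov random field (MRF) can avoid the phase transition, that is, the collapse of the image to a dominant gray-level.

Suwa and Sugimoto [1] feed the gray-level frequencies of an original image into the Metropolis proposal, with a bounded gain $a(t)$. They prove convergence to the Gibbs distribution, and they report that the frequencies and the appearance of the original persist. If the Gibbs distribution is itself dominated by one level, their theorem makes this persistence temporary. The remaining question is its duration. A standard estimate limits it to $e^{O(n)}$ steps. We show that this order is attained, in one fixed model, by every picture of fixed resolution.

Exponential times are classical for the passage between pure phases [2], but these concern images that have already collapsed. For Ising images containing interfaces, exponential lifetimes are expected in three dimensions, where interfaces are rigid [3, Remark 1.3]. In the plane, interfaces wander, and the low-temperature Ising model with plus boundary mixes in polynomial time [4]. The planar storage scheme of Goldfeld, Bresler and Polyanskiy [5] retains stripes at positive temperature for a time exponential in the inverse temperature, rather than in $n$. Other memories use irreversible automata [6] or spins on a subset of the planar lattice [7].

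Lifshitz [8] and Safran [9] suggested that networks of walls between many phases could arrest domain growth, and the slow models of [10] rest on heuristic and numerical arguments. We know of no earlier proof that a homogeneous, finite-range planar Gibbs model with finitely many ground states has, at fixed temperature, an unbounded number of exponentially long-lived patterns. We obtain such patterns from a network whose walls are individually free to move but are rigid as a whole.

## 2 A Gibbs Random Image Model with Labels

Let $S=(\mathbb Z/n\mathbb Z)^2$. The *edges* are the pairs $(s,s')$ with $s'-s\in\{(1,0),(0,1),(1,1)\}$. They divide the torus into *triangles* $(s,s',s'')$, where $s''=s+(1,1)$ and $s'$ is $s+(1,0)$ or $s+(0,1)$. A pixel is

$$x_s=(g_s,\sigma^1_s,\sigma^2_s,\sigma^3_s,\eta_s)\in\mathbb Z_K\times\mathbb Z_2^4,$$

where $g_s$ is the gray-level and the other entries are labels. Write $d\varphi(s,s')=\varphi_{s'}-\varphi_s$, and put

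$$\rho=\sigma^2+\sigma^3,\qquad \omega(s,s')=d\eta(s,s')+\sigma^1_s\,d\rho(s,s').$$

The potential of an edge and the Gibbs distribution are

$$V=\sum_{k=1}^3\mathbf 1[d\sigma^k\ne0]+\mathbf 1[\omega\ne0]+\mathbf 1[dg\ne0,\ d\sigma^1=d\sigma^2=0],\qquad p(\mathbf x)\propto e^{-\beta\sum V}.\tag{1}$$

Thus $V=0$ for equal pixels, and $V\in\{1,2,3,4\}$ otherwise. The field is positive, and its ground states are the $16K$ constant images.

Every triangle has zero or two edges with $d\sigma^k\ne0$. Joining the centres of triangles across these edges gives disjoint closed curves, the *walls of layer $k$*. On every triangle,

$$\omega(s,s')+\omega(s',s'')+\omega(s,s'')=d\sigma^1(s,s')\,d\rho(s',s'').\tag{2}$$

So a crossing of a wall of layer 1 with a wall of layer 2 or 3 is the end of a string of edges with $\omega=1$.

Now wrap $m$ horizontal, $m$ vertical and $m$ diagonal walls around the torus, in layers 1, 2 and 3 respectively, so that they meet in triples. Pulling a triple point apart stretches a string, and bending a wall costs free energy. If neither happens, the walls can only move together. The last term of $V$ then lets each of the $m^2$ squares keep its own gray-level.

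That last term is a line process in the sense of Geman and Geman [11]. The strings are analogous to those left by crossing non-commuting defects [12].

## 3 Sampling from the Model

A *relaxation-type sampler* is a Markov chain $\mathbf X(t)$ whose transition matrices satisfy $p\mathbf P(t)=p$ and change at most one site per step. Examples are the Metropolis algorithm, the Gibbs sampler, and the algorithm of [1] with any gain, any target frequencies and either scanning rule.

### 3.1 A Lower Bound on the Holding Time

A *picture* is a map $f:\mathbb Z_m^2\to\mathbb Z_K$. Put $L=n/m$ and $\varepsilon=e^{-\beta/2}$. For $a\in\mathbb R^2$, an image *shows $f$ at $a$* if, in every *cell*

$$a+[iL,(i+1)L)\times[jL,(j+1)L),$$

we have $g_s=f(i,j)$ at all but a fraction $\varepsilon$ of the sites.

**Theorem 1.** *For every $K\ge2$ there is $\beta_0$ such that, for each $\beta\ge\beta_0$, there are $c>0$ and $n_0$ with the following properties for all $n\ge n_0$.*

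*(i) Under $p$, $\Pr[g_s\ne g_{s'}]\le\varepsilon$ for all sites $s,s'$. Hence the most frequent gray-level has expected relative frequency at least $1-\varepsilon$.*

*(ii) Let $4\mid m$ and $m\le n^{1/9}$. For every picture $f$ there is a nonempty set $\mathcal G_f$ of images, each showing $f$ at some position, such that every relaxation-type sampler started from $p(\cdot\mid\mathcal G_f)$ satisfies*

$$\Pr\big[\mathbf X(t)\in\mathcal G_f\ \text{ for all }t\le e^{cn/m^2}\big]\ge1-e^{-cn/m^2}.$$

Neither the potential nor $\beta$ depends on $m$, $f$ or $n$. This uniformity is the main difficulty. The thermal correction to the free energy of the walls has order $mn$ and exceeds the barrier when $m$ is large, so it must cancel between the upper and lower estimates.

### 3.2 The Limit of Improvement

The following bound is the standard canonical-path estimate [13], [14], stated for an inhomogeneous chain.

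**Theorem 2.** *Let $p$ be a Gibbs distribution on $S$ with a fixed finite alphabet and bounded potentials of bounded range. Suppose every $\mathbf P(t)$ is reversible for $p$, and $[\mathbf P(t)]_{\mathbf x\mathbf x'}\ge b/n^2$ whenever $\mathbf x,\mathbf x'$ differ in at most one site, where $b>0$ is fixed. Then, from any start, the law of $\mathbf X(t)$ is within $\exp(Cn^2-te^{-Cn})$ of $p$ in total variation, with $C$ independent of $n$.*

The hypothesis holds for the sampler of [1] with bounded gain and random scanning, the current level being counted among the candidates. Theorems 1 and 2 are proved in the APPENDIX.

## 4 Consequences

First, any relative frequencies $\pi_o$ are within $K/m^2$, in total variation, of those of some $m\times m$ picture. In the model (1), the plain Metropolis algorithm can therefore hold them within $\varepsilon+K/m^2+o(1)$ for $e^{cn/m^2}$ steps. By Theorem 2 and Theorem 1(i), no bounded gain with random scanning prevents the collapse beyond $e^{O(n)}$ steps. For fixed $m$ the exponent thus has the best possible order.

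Second, the number of exponentially slow modes is not controlled by the number of ground states.

**Corollary 1.** *Under the assumptions of Theorem 1(ii), every single-site transition matrix reversible for $p$ has at least $K^{m^2}/m^2$ eigenvalues in $[1-e^{-cn/m^2},1]$, counted with multiplicity.*

Taking $m$ of order $n^{1/9}$, the field stores on the order of $n^{2/9}$ bits for $\exp(\Omega(n^{7/9}))$ steps.

## 5 Conclusions

We have shown that positivity, exact invariance of the Gibbs distribution and retention of an arbitrary picture of fixed resolution are compatible for $e^{\Theta(n)}$ steps. The result concerns the constructed model, with a periodic boundary and a prepared initial image. We make no claim about the first-order multilevel logistic model or the i.i.d. start used in the experiment of [1]. We have not optimized the dependence on $m$.

## APPENDIX

Throughout, $C$ denotes constants depending at most on $K$. We take $\beta$ large in terms of $K$, and then $n$ large. Put

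$$z=e^{-\beta},\qquad r=\lfloor zL\rfloor,\qquad w=40r.$$

Distances are in the maximum norm, and a triangle is identified with its centre. For a set of images, $M(\cdot)$ denotes the sum of the weights $z^{\sum V}$.

### A.1 Preliminaries

An edge function $\alpha$ is *closed* if $\alpha(s,s')+\alpha(s',s'')=\alpha(s,s'')$ on every triangle. A closed function is a gradient exactly when its sums along one horizontal and one vertical lattice circle vanish. If it is supported in a square of side less than $n/2$, it is the gradient of a function vanishing outside that square.

For closed $\mathbb Z_2$-valued functions, put

$$\langle\alpha,\alpha'\rangle=\sum_{(s,s',s'')}\alpha(s,s')\alpha'(s',s'').$$

This is the cup-product formula for the mod 2 intersection number of their dual curves. It vanishes if either function is a gradient.

**Theorem 3** (Kotecký and Preiss [15]). *Let finitely many objects $D$ have complex activities $\zeta(D)$ and nonempty supports in a finite set. Let $Z$ be the sum of $\prod\zeta(D)$ over families with disjoint supports. Suppose $b\ge0$ and, for every $y$,*

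$$\sum_{D:\,y\in\operatorname{supp}D}|\zeta(D)|e^{(1+b)|\operatorname{supp}D|}\le1.$$

*Then $Z\neq0$ and $\log Z=\sum_B\Phi(B)$, where $B$ ranges over unions of supports connected by overlap. Each $\Phi(B)$ is an analytic function of the activities supported in $B$, and $\sum_{B\ni y}|\Phi(B)|e^{b|B|}\le1$.*

### A.2 Frames and Defects

Put $\xi_1(y)=y_2$, $\xi_2(y)=y_1$ and $\xi_3(y)=y_1-y_2$, modulo $n$. The *transversals* of layer 1 are the vertical lattice circles, and its *columns* are the strips between them. The map $T(y)=(-y_2,y_1-y_2)$ preserves the triangulation. It carries the level sets of $\xi_1$ to those of $\xi_2$, and these to those of $\xi_3$. We define transversals and columns for layers 2 and 3 by applying $T$ and $T^2$.

**Definition 1.** A *line* is a non-contractible wall. A *cut* of a line is a transversal that it crosses exactly once. A line of layer $k$ is *$u$-straight at height $b$* if $|\xi_k-b|\le u$ on it and any $u$ consecutive transversals include a cut.

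An *$(a,u)$-frame* consists of $3m$ lines $\gamma_{k,j}$, $k=1,2,3$, $j\in\mathbb Z_m$, where $\gamma_{k,j}$ has layer $k$ and is $u$-straight at height $\xi_k(a)+jL$. A *frame* is an $(a,w)$-frame for some $a$.

We call $a+(iL,jL)$ the *junction* of $\gamma_{1,j},\gamma_{2,i},\gamma_{3,i-j}$. Two lines of different layers share exactly one junction. In an $(a,u)$-frame their common triangles, called *contacts*, lie within distance $2u$ of it.

For $k=2,3$, a *$k$-source* is a triangle with $(s,s')$ crossed by a line of layer 1 and $(s',s'')$ crossed by a line of layer $k$. Two lines of different layers have intersection number one. Therefore

$$\text{each junction has an odd number of 2-sources and an odd number of 3-sources.}\tag{A1}$$

**Definition 2.** Let the lines of an image form a frame $\Gamma$. An edge is *broken* if a line of layer 1 or 2 crosses it. The *record* of an edge is $(d\sigma^1,d\sigma^2,d\sigma^3,\omega,dg)$, with $d\sigma^k$ replaced by 0 if a line of layer $k$ crosses the edge, and $dg$ replaced by 0 if the edge is broken.

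Two edges are adjacent if they share a triangle. A *defect* $D$ is a component of the edges with nonzero record, together with these records. Its size $|D|$ is its number of edges, and its support is the set of triangles containing them. It is *pinned* if its support contains a contact, and *free* otherwise.

A defect lies in a square of side $|D|$, and its support has at most $|D|+1$ triangles. At most $C^\ell$ defects of size $\ell$ have a given triangle in their support. A *face* is a component of the lattice after the broken edges are removed.

**Definition 3.** $\mathcal B$ is the set of images whose lines form an $(a,w)$-frame for some site $a\in S$. The set $\mathcal G\subset\mathcal B$ is defined by four conditions.

- (G1) Every line is $r$-straight at some height.
- (G2) The pinned defects have total size less than $r$.
- (G3) Every free defect has size less than $r$.
- (G4) For each site, the free defects within distance $L$ of it satisfy $\sum|D|^2\le z^{2/3}L^2$.

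Finally, $\mathcal G_f$ consists of the images in $\mathcal G$ that, for some $a\in\mathbb R^2$, have an $(a,11r)$-frame and show $f$ at $a$.

**Lemma 1.**

*(a) Every image in $\mathcal G$ belongs to some $\mathcal G_f$, and $f$ is unique up to shifts of $\mathbb Z_m^2$.*

*(b) $M(\mathcal G)\le K^{m^2}M(\mathcal G_f)$ for every $f$.*

*(c) A single-site change of an image in $\mathcal G_f$ gives an image in $\mathcal G_f\cup(\mathcal B\setminus\mathcal G)$.*

*Proof.* (a) Sum (2) over the support of a pinned defect $D$. The left side vanishes, since each edge of $D$ occurs twice. The records of $d\sigma^1$ and $d\rho$ on $D$ are closed and have small support, so they are gradients. The terms on the right that involve them are pairings with a gradient, and vanish. Hence the numbers of 2-sources and 3-sources in the support of $D$ have an even sum.

Consider a junction. If no triangle there is a source of both kinds, then by (2) all its sources lie in supports of pinned defects. By (A1), one of these supports contains an odd number of 2-sources, and hence also a 3-source. In either case the junction has a 2-source and a 3-source within distance $r$.

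Let $\gamma_{k,j}$ be $r$-straight at height $\xi_k(a)+jL+b_{k,j}$, with $|b_{k,j}|\le w+r$. Since $\xi_3=\xi_2-\xi_1$, we obtain

$$|b_{2,i}-b_{1,j}-b_{3,i-j}|\le5r\qquad\text{for all }i,j.$$

Let $b_k$ be the mean of the $b_{k,j}$. Average this inequality with $i$, $j$ or $i-j$ fixed, and also over all pairs. This gives

$$|b_{1,j}-b_1|\le10r,\qquad |b_{2,i}-b_2|\le10r,\qquad |b_{3,l}-(b_2-b_1)|\le5r.$$

After replacing $a$ by $a+(b_2,b_1)$, we have an $(a,11r)$-frame.

Define the *core* of a cell by removing a margin of width $20r$. A defect meeting the core is free, and its support contains no broken edge. Its record of $dg$ is therefore the gradient of a function supported on at most $(|D|+1)^2$ sites. After subtracting these functions, $g$ is constant on the core. By (G4), $g$ equals this constant on the cell except at $C(z+z^{2/3})L^2\le\varepsilon L^2/2$ sites or fewer. So the image shows a picture at $a$.

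If the same lines form an $(a,30r)$-frame and an $(a',11r)$-frame, then

$$a'-a\in L\mathbb Z^2+[-41r,41r]^2.\tag{A2}$$

Corresponding cells then overlap in more than nine tenths of their sites. This proves uniqueness up to shifts.

(b) The cores lie in distinct faces. Adding a constant to $g$ on a face changes neither the weight, the lines nor the defects. Choose $a$ as a function of the lines, and add the $m^2$ constants that turn the picture into $f$. This maps $\mathcal G$ to $\mathcal G_f$, preserves weight, and is at most $K^{m^2}$-to-one.

(c) Walls change only in the six triangles around the site. These triangles and the contractible walls meeting them lie in a patch of radius $r+1$. In a layer where no line meets the six triangles, the lines do not change.

Otherwise exactly one line $\gamma$ of that layer meets them. The affected walls lie in the union of $\gamma$ and the patch, hence within $14r$ of the prescribed height. Together they cross exactly once each cut of $\gamma$ that misses the patch. Every non-contractible one crosses all transversals, so exactly one of them is a line. It keeps all these cuts.

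The new image thus has an $(a,30r)$-frame, and rounding $a$ shows that it lies in $\mathcal B$. If it lies in $\mathcal G$, then (a), (A2) and the overlap of cells show that it lies in $\mathcal G_f$. ∎

### A.3 The Weight of a Frame

Lines and records satisfy three *local conditions*: each $d\sigma^k$ is closed, (2) holds, and $dg$ is closed on triangles without broken edges. These conditions are automatic at a triangle that is not a contact and lies in no support.

Given $\Gamma$, call a possible defect *admissible* if it vanishes in the entries erased in Definition 2 and satisfies the local conditions on its support. The weight of an image factors as $z^{|\Gamma|}\prod_D\zeta_\Gamma(D)$, where $|\Gamma|$ is the total length of its lines. By (1),

$$z^{4|D|}\le\zeta_\Gamma(D)\le z^{|D|}.$$

Admissibility, freeness and $\zeta_\Gamma(D)$ depend only on the lines within the support of $D$.

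Let $Z(\Gamma)$ be the partition function of all admissible free defects, with disjoint supports and no global constraint. We use the same definition for a single line and for $\Gamma=\emptyset$. Theorem 3 with $b=\beta/4$ gives

$$\log Z(\Gamma)=\sum_B\Phi(B,\Gamma),\qquad|\Phi(B,\Gamma)|\le z^{|B|/4}.\tag{A3}$$

Here $B$ is a connected set of triangles. The term $\Phi(B,\Gamma)$ is translation covariant and depends only on the lines within $B$. Put

$$\Psi(\gamma)=\sum_{|B|\le n/4}\big(\Phi(B,\gamma)-\Phi(B,\emptyset)\big),\qquad W(\gamma)=z^{|\gamma|}e^{\Psi(\gamma)},$$

$$N(\Gamma)=Z(\emptyset)\prod_{\gamma\in\Gamma}W(\gamma),\qquad I=I(\Gamma)=\sum_{\gamma\ne\gamma'}\sum_{y\in\gamma}e^{-\operatorname{dist}(y,\gamma')}.$$

There are at most $I$ contacts. In $\log Z(\Gamma)-\log Z(\emptyset)-\sum\Psi(\gamma)$, the sets with $|B|>n/4$ contribute $o(1)$. A smaller set cancels unless it meets $q\ge2$ lines, and then it contributes at most $3q(q-1)z^{|B|/4}$. A set containing $y\in\gamma$ and meeting $\gamma'$ has $|B|\ge\operatorname{dist}(y,\gamma')$. Summing, we get

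$$e^{-1-I}N(\Gamma)\le z^{|\Gamma|}Z(\Gamma)\le e^{1+I}N(\Gamma).\tag{A4}$$

**Lemma 2.** *Let $\Gamma$ be a frame, and let $\Omega_\Gamma$ be the set of images with lines $\Gamma$.*

*(a) $M(\Omega_\Gamma)\le e^{C(1+I)}N(\Gamma)$. The images in $\Omega_\Gamma$ violating (G2), (G3) or (G4) have weight at most $3n^2e^{-r}$ times this bound.*

*(b) If $\Gamma$ is an $(a,u)$-frame with $1\le u\le w$, then $M(\Omega_\Gamma)\ge z^{Cu(1+I)}N(\Gamma)$.*

*Proof.* (a) The union of the lines of layers 1 and 2 is connected and is not a single cycle. So each face contains a vertex of a contact, and there are at most $3I$ faces. Given lines and defects therefore correspond to at most $16K^{3I}$ images.

For families $F$ of pinned defects, of total size $|F|$,

$$\sum_F(ez)^{|F|}\le\Big(1+\sum_{\ell\ge1}(Cz)^\ell\Big)^{I}\le e^{I}.$$

The free defects contribute at most $Z(\Gamma)$. With (A4), this proves the first bound. It also gives the extra factor $e^{-r}$ when (G2) fails.

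In the gas defining $Z(\Gamma)$, given defects are all present with probability at most $\prod z^{|D|}$. Thus (G3) fails with probability at most $n^2e^{-r}$. For $|D|<r$ we have $e^{|D|^2/r}-1\le|D|^2e^{|D|}/r$. Summing over such defects within distance $L$ of a site,

$$\mathbb E\exp\Big(\sum|D|^2/r\Big)\le\exp(CzL^2/r).$$

By Markov's inequality, (G3) holds and (G4) fails with probability at most $n^2\exp(-z^{2/3}L^2/(2r))\le n^2e^{-r}$.

(b) With no defects, (2) fails at the triangles that are sources of exactly one kind. By (A1), each junction has an even number of them. Join them in pairs by dual paths of length at most $Cu$, and let $\omega$ be the sum of these paths modulo 2. This gives a family $F_0$ of defects, of total size at most $CuI$, for which all local conditions hold.

These data come from an image. The $\sigma^k$ exist because $m$ is even. By (2), the function $\omega-\sigma^1d\rho$ is closed. Its sum vanishes along a horizontal circle midway between two lines of layer 1, since there $\omega=0$ and $\sigma^1$ is constant. A vertical circle midway between two lines of layer 2 meets the lines of layers 1 and 3 alternately, each an odd number of times. The sum along it is $m/2=0\pmod2$. So $\eta$ exists, and we may take $g$ constant.

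Now add, one at a time, admissible free defects of size less than $n/4$, keeping all supports disjoint. Each addition changes the $\sigma^k$ and the closed function $\omega-\sigma^1d\rho$ only in a square of side less than $n/2$. So $\eta$ still exists, and no line is created.

The function $g$ also exists. A simple cycle of unbroken edges misses the lines of layers 1 and 2, so it bounds a disc. The disc cannot contain their connected, non-contractible union. Hence $dg$ sums to zero around the cycle.

Excluding the larger defects and those whose supports meet $F_0$ divides $Z(\Gamma)$ by at most $\prod(1+z^{|D|})\le e^{1+2|F_0|}$, the product being over the excluded defects. The weight of $F_0$ is at least $z^{4|F_0|}$. Now apply (A4). ∎

### A.4 Fluctuations of the Lines

We follow Gallavotti's description of an interface as a one-dimensional gas [16]. We write the argument for layer 1. It uses only (A3), locality and translation covariance, so $T$ carries it to the other layers.

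Orient a line from left to right, and assign an *excess* to each step as follows.

- A step across a horizontal edge has excess 1.
- A step across a vertical edge has excess 0 if it increases $y_1$, and 2 otherwise.
- A step across a diagonal edge has excess 0 if it increases $y_1-y_2$, and 2 otherwise.

For a set $J$ of columns, let $\chi(J)$ be the total excess of the steps starting in $J$. Let $H(J)$ be the number of upward minus downward crossings of horizontal edges in $J$.

Unroll the transversals to obtain a cylinder. A *shape* is a line on this cylinder with at least one cut, taken up to vertical translation. Let $Q$ be the probability on shapes proportional to $W$. Its normalizing sum is finite by the next proof.

**Lemma 3.** *Fix $\lambda\ge3$. For $\beta$ large in terms of $K$ and $\lambda$, and then $n$ large,*

$$\mathbb E_Q\,e^{\lambda\chi(J)}\le ne^{2|J|}\quad\text{for every set }J,\tag{A5}$$

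$$Q[\text{not }u\text{-straight at any height}]\le3n^3e^{-u^2/(512n)}\quad(1\le u\le n).\tag{A6}$$

*Proof.* In this proof, constants may depend on $\lambda$. We first allow all self-avoiding paths in the plane that have a cut and a period $(n,H)$, with any $H\in\mathbb Z$. We compute $\Psi$ per period.

*Pieces.* The cuts divide a path into *pieces*, which may be chosen independently. A piece of width $\ell$, rise $H'$ and excess $\chi$ has length $2\ell-H'+\chi$, and $|H'|\le\chi$. The only piece of excess zero is the *flat* one, of width one.

Every other piece has $\ell\le\chi$, because each interior transversal is crossed backward. So at most $C^\chi$ pieces of excess $\chi$ start at a given place. Exactly two have $\chi=1$, with rises $\pm1$. A path with $H=0$ has length $2n$ plus its total excess.

Write $\Psi(\gamma)-\Psi(\text{flat line})=\sum_J\psi_J$, where $\psi_J$ collects the sets $B$ whose columns form the interval $J$. The term $\psi_J$ depends only on the pieces meeting $J$, and vanishes if they are all flat. If $\nu(J)\ge2|J|$ is the number of triangles of $\gamma$ in $J$, then (A3) gives

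$$|\psi_J|\le z^{|J|/5}\nu(J).$$

For $|\operatorname{Re}\theta_i|\le1$ and $0\le\lambda_i\le\lambda$, define

$$\Xi=\sum_\gamma z^{\chi(\mathbb Z_n)}\exp\Big(\sum_J\psi_J+\sum_i\big(\theta_iH(\{i\})+\lambda_i\chi(\{i\})\big)\Big).$$

*Rods.* Expand $\prod_J(1+(e^{\psi_J}-1))$. Group the selected intervals and the non-flat pieces into components by overlap. Then $\Xi$ is a partition function of disjoint *rods* $R$, which are intervals of $\mathbb Z_n$ or the whole ring.

In the activity $\zeta(R)$, consider the terms with total excess $\chi$ and with selected intervals of total length $\ell$. They vanish unless $\chi\ge1$ and $|R|\le\chi+\ell$. We use $e^x-1\le\tau(e^{x/\tau}-1)$ for $x\ge0$, with $\tau=z^{|J|/10}$. For fixed pieces, the sum over selections of $\prod|e^{\psi_J}-1|$ is then at most

$$z^{\ell/10}\exp\Big(\sum_{J\subset R}z^{-|J|/10}|\psi_J|\Big)\le z^{\ell/10}e^{\nu(R)}\le z^{\ell/10}e^{2|R|+2\chi}.$$

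There are at most $C^{|R|+\chi}$ choices of pieces, and the parameters contribute at most $e^{(1+\lambda)\chi}$. These terms therefore total at most $(Cz)^\chi(Cz^{1/10})^\ell$. Separating $(\chi,\ell)=(1,0)$, we get

$$\zeta(R)=\begin{cases}2ze^{\lambda_i}\cosh\theta_i+O(z^{31/30}),&R=\{i\},\\ O(z^{1+|R|/30}),&|R|\ge2.\end{cases}$$

Theorem 3 applies with $b=0$. In particular,

$$\text{changing the parameters only in }J\text{ changes }\log\Xi\text{ by at most }2|J|.\tag{A7}$$

The theorem still applies, with $|\log\Xi|\le n$, if all activities are multiplied by a complex number of modulus at most $1/(Cz)$. Cauchy's estimate in this multiplier gives $\log\Xi=\sum_R\zeta(R)+O(nz^2)$.

*Closing the path.* For $\theta_i\equiv\theta$ and $\lambda_i\equiv0$, we thus have

$$h(\theta):=n^{-1}\log\Xi=2z\cosh\theta+O(z^{31/30}).$$

The error bound holds also for three derivatives on $|\operatorname{Re}\theta|\le1/2$, uniformly in $n$. Hence $h'$ has a real zero $\theta_0=O(z^{1/30})$, with $z\le h''(\theta_0)\le3z$. Since $h$ is real on the real axis, for real $|v|\le\pi$ we have

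$$\operatorname{Re}h(\theta_0+\mathrm iv)-h(\theta_0)=-2z\cosh\theta_0\,(1-\cos v)+O(z^{31/30}v^2)\le-zv^2/5.$$

Let $Q_0$ be the law on paths with these parameters and $\theta=\theta_0$. Fourier inversion and Laplace's method give

$$Q_0[H=0]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{n(h(\theta_0+\mathrm iv)-h(\theta_0))}\,dv=\frac{1+o(1)}{\sqrt{2\pi nh''(\theta_0)}}\ge\frac1n.$$

Thus $Q=Q_0(\cdot\mid H=0)\le nQ_0$, and (A5) follows from (A7).

*Straightness.* By cyclic symmetry, each $H(\{i\})$ has mean $h'(\theta_0)=0$ under $Q_0$. The analytic function $\log\mathbb E_{Q_0}e^{vH(J)}$ has a double zero at $v=0$, and by (A7) it is bounded by $2n$ on $|v|\le1/2$. It is therefore bounded by $8n|v|^2$. Hence

$$Q_0[|H(J)|\ge u/4]\le2e^{-u^2/(512n)}.$$

If a piece of excess at least $u/4$ occupies $J$, then $\chi(J)\ge\max(u/4,|J|)$. By (A7) with $\lambda_i=3$ on $J$, this has probability at most $e^{-u/4}$. If neither event occurs for any of the at most $n^2$ intervals, the line is $u$-straight when $u\ge4$. For $u<4$ the bound is trivial. ∎

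Fix $a$. For a junction $v$ of a line $\gamma$, its *window* consists of the columns within $15w$ of the column of $v$. The windows of a line are disjoint. For a constant $c_0>0$, put

$$Y_v(\gamma)=\max_J\big(\chi(J)-c_0|J|\big)\ge0,\qquad Y=\sum_{\gamma,v}Y_v(\gamma),$$

where $J$ ranges over the intervals in the window, including the empty one. The sum $Y$ depends only on $a$ and the $3m$ shapes.

**Lemma 4.** *For a suitable absolute constant $c_0$, every $(a,w)$-frame has $I\le C(m^2+Y)$. If $\lambda\ge2/c_0$ in Lemma 3, then independent shapes, each with the law $Q$ of its layer, satisfy $\mathbb E\,e^{\lambda Y}\le n^{Cm^2}$.*

*Proof.* The terms of $I$ with distance greater than $w$ total at most 1. The others come from two lines $\gamma,\gamma'$ of different layers, at triangles within $5w$ of their junction $v$. Because of the cuts, the part of each line within $5w$ of $v$ lies on a single arc inside its window.

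For $0\le u\le w$, let $\alpha$ be the subarc of $\gamma$ from its first to its last triangle within distance $u$ of $\gamma'$. Let $\alpha'$ be the subarc of $\gamma'$ joining nearest points to these ends. Their displacement vectors differ by at most $2u$.

Two consecutive steps of excess zero advance by the direction vector of the layer. So the displacement of $\alpha$ is $\pm|\alpha|/2$ times this vector, up to $O(1+\chi(\alpha))$, where $\chi(\alpha)$ is the excess of the arc. The same holds for $\alpha'$. The two directions are independent, so for an absolute constant $C_1$,

$$|\alpha|+|\alpha'|\le C_1\big(1+u+\chi(\alpha)+\chi(\alpha')\big).$$

Also $\chi(\alpha)\le Y_v(\gamma)+c_0(|\alpha|+1)$, and likewise for $\alpha'$. With $c_0=1/(2C_1)$, we obtain

$$|\alpha|\le C\big(1+u+Y_v(\gamma)+Y_v(\gamma')\big).$$

Summing against $e^{-u}$, and then over the $6m^2$ ordered pairs of lines, proves the first claim.

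For the second, bound $e^{\lambda Y_v(\gamma)}$ by $\sum_Je^{\lambda\chi(J)-2|J|}$, which has at most $n^2$ terms. Apply (A5) to the union of the $m$ disjoint intervals. Each line contributes a factor of at most $n^{2m+1}$. ∎

### (Proof of Theorem 1)

First, we prove (ii). By Lemmas 2(a) and 4, $M(\Omega_\Gamma)\le e^{C_2(m^2+Y)}N(\Gamma)$, where $C_2$ depends only on $K$. Fix $\lambda=\max(3,2/c_0,2C_2)$, and then take $\beta$ large. Let $A_k$ be the sum of $W$ over the shapes of layer $k$, and put

$$N_*=Z(\emptyset)(A_1A_2A_3)^m.$$

The frame of an image in $\mathcal B$ is specified by a site $a$, by $3m$ shapes, and by one of at most $n$ positions for each shape. Let $\mathcal E$ be the event that some shape is not $r$-straight. Lemma 2(a), the Cauchy–Schwarz inequality, Lemma 4 and (A6) give

$$\begin{aligned}M(\mathcal B\setminus\mathcal G)&\le N_*\,n^{3m+2}\max_a\mathbb E\big[e^{C_2(m^2+Y)}(\mathbf 1_{\mathcal E}+3n^2e^{-r})\big]\\&\le N_*\,n^{Cm^2}e^{-r^2/(1024n)}.\end{aligned}\tag{A8}$$

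Next take $a=0$ and $u=\lceil\sqrt n\log n\rceil$. By (A6), Lemma 4 and Markov's inequality, with probability at least $1/2$ all the shapes are $u$-straight and $Y\le Cm^2\log n$. Such shapes can be placed to form a $(0,u+1)$-frame, and this frame has $I\le Cm^2\log n$. Lemma 2(b) gives

$$M(\mathcal B)\ge N_*\exp\big(-C\beta m^2\sqrt n\log^2n\big).\tag{A9}$$

The factor $N_*$ cancels between (A8) and (A9). We have $r^2/n\ge z^2n/(4m^2)$. Since $m^4\le n^{4/9}$, we also have $m^2\sqrt n\log^2n=o(n/m^2)$, uniformly in $m$. In particular $M(\mathcal G)\ge M(\mathcal B)/2>0$. By Lemma 1(b), $\mathcal G_f$ is nonempty and, for some $c=c(\beta)>0$,

$$p(\mathcal B\setminus\mathcal G)\le e^{-2cn/m^2}\,p(\mathcal G_f).\tag{A10}$$

The initial law is at most $p/p(\mathcal G_f)$ pointwise. Every $\mathbf P(t)$ preserves $p$, so the law of $\mathbf X(t)$ satisfies the same bound. By Lemma 1(c), the first exit from $\mathcal G_f$ enters $\mathcal B\setminus\mathcal G$. An exit by time $t$ therefore has probability at most $te^{-2cn/m^2}$. This proves (ii).

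Finally, (i) is a Peierls estimate. Define the defects of an arbitrary image with $\Gamma=\emptyset$, so that non-contractible walls count as parts of defects. Call a defect *short* if $|D|<n/4$, and *long* otherwise. As in Lemma 2(b), any disjoint family of admissible short defects is realized by an image. Here $g$ exists because each record of $dg$ is closed and has small support. The image is unique once $x_0$ is prescribed, and $x_0$ may be chosen freely.

Erasing all long defects shows that one occurs with probability at most

$$\prod_{D\text{ long}}(1+z^{|D|})-1=o(1).$$

Given that none occurs, a short defect $D$ is present with probability at most $z^{|D|}$. Moreover $g$ is constant outside the squares of side $|D|$ containing the defects. Hence

$$\Pr[g_s\ne g_{s'}]\le o(1)+C\sum_{\ell\ge1}\ell^2(Cz)^\ell\le\varepsilon.$$

Averaging over $s,s'$ gives the statement on frequencies, since the largest frequency is at least the sum of the squared frequencies. ∎

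### (Proof of Corollary 1)

Choose one picture from each class under shifts. There are at least $K^{m^2}/m^2$ classes. By Lemma 1, the corresponding sets $\mathcal G_f$ are disjoint, and no single-site transition joins two of them. Their indicators are thus orthogonal both in $L^2(p)$ and for the Dirichlet form.

The stationary flow out of $\mathcal G_f$ is at most $p(\mathcal B\setminus\mathcal G)$. By (A10), each indicator has Rayleigh quotient at most $e^{-2cn/m^2}$. The min-max principle completes the proof. ∎

### (Proof of Theorem 2)

Here $C$ may depend on the alphabet, the potentials and $b$. Join $\mathbf x$ to $\mathbf x'$ by changing sites in raster order. If the path uses a transition $\mathbf y\to\mathbf y'$, let $\bar{\mathbf y}$ equal $\mathbf x$ on the sites already visited and $\mathbf x'$ on the rest. The transition and $\bar{\mathbf y}$ determine $(\mathbf x,\mathbf x')$. Only $O(n)$ cliques meet both parts, so

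$$p(\mathbf x)p(\mathbf x')\le e^{Cn}p(\mathbf y)p(\bar{\mathbf y}).$$

The congestion is therefore at most $n^2e^{Cn}/b$, and the paths have length at most $n^2$. The spectral gap is at least the reciprocal of the product of these two quantities [13]. The holding probability bounds the smallest eigenvalue below by $-1+2b/n^2$.

So each $\mathbf P(t)$ contracts mean-zero functions in $L^2(p)$ by a factor $1-e^{-Cn}$. The initial density has $L^2(p)$ norm at most $e^{Cn^2}$, and the claim follows. ∎
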